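\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\dr}{{\rm d}}
\newcommand{\bo}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Lap}{\mathcal L}

\title{On uniform $L_2$-consistency of nearest neighbor matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor matching (NNM) corrects a biased sample by replacing each unit of the target population with the closest observed unit. Sharpnack proved that NNM is $L_2$-consistent for the mean of one function, and asked for uniform laws of large numbers and finite sample bounds. We show that, under weaker moment conditions than his, the worst-case error of NNM over any countable function class converges in $L_2$ to the same constant as that of a fully observed target sample. Hence NNM is uniformly consistent exactly over the Glivenko--Cantelli classes of the target. We also characterize when this holds in separable metric spaces. For bounded density ratios in $\bb R^p$, we bound the fluctuations of NNM by the analogue of the Rademacher complexity with Laplace multipliers, and show that this bound is sharp. No smoothness or Lebesgue density is assumed.
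\end{abstract}

\section{Introduction}

A sample that over-represents part of a population gives misleading averages, and a model trained on it inherits the distortion. We observe iid pairs $Z_j=(X_j,Y_j)$, $j\in[n]$, whose covariates have the non-missing distribution $N$. We also observe an independent iid sample $X_1^*,\ldots,X_m^*$ from the target distribution $M$, whose responses are missing. Nearest neighbor matching (NNM) finds the nearest neighbor $X_{J_i}$ of each $X_i^*$ and treats $Z_{J_1},\ldots,Z_{J_m}$ as a sample from the target.

Sharpnack \cite{sharpnack} showed that, under moment conditions alone, this estimates the target mean of a fixed function consistently in $L_2$. In practice the same matched sample is reused to estimate a whole distribution or to minimize a risk, which requires control of many means at once. The usual symmetrization argument is unavailable here, because the weight of an observation depends on all of the covariates. Uniform laws and generalization bounds were left as open directions in \cite[Section 5.3]{sharpnack}, and metric spaces in \cite[Section 4.2]{sharpnack}.

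{\bf Contributions.} We treat three settings.
(1) In $\bb R^p$ we find the limit of the worst-case error of NNM over any class, while weakening the conditions of \cite{sharpnack}.
(2) In separable metric spaces we give a necessary and sufficient condition for the same conclusion, allowing noisy responses.
(3) In finite samples we prove a symmetrization inequality for NNM.
The last result rests on two facts about Voronoi cells that hold for every distribution on $\bb R^p$: a comparison with independent exponential weights, and a Bernstein inequality.

\subsection{Main Theoretical Results}

The covariates lie in a separable metric space $(\cl X,d)$ and the responses in any measurable space. Throughout, $M\ll N$ are Borel probability measures and $f=\dr M/\dr N$. The data are missing at random, so both populations share one conditional law of $Y$ given $X$. Let $P$ and $Q$ be the non-missing and target laws of $Z$, so that $\dr Q=f\,\dr P$.

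We break ties at random, essentially as in \cite{dgkl}. Each point carries an independent uniform mark on the circle $\bb T=\bb R/\bb Z$, and among equidistant candidates a point prefers the one with the closest mark. Remaining ties have probability zero and are broken by index. We regard the marks as part of the covariates and keep the names $N,M,P,Q$. In the setting of \cite{sharpnack} the marks play no role.

Let $S_j$ be the Voronoi cell of $X_j$, and let $\hat M$ be the empirical measure of the $X_i^*$. The NNM estimate and the 1NN measure are
\[
\hat G=\sum_{j=1}^n\hat M(S_j)\,\delta_{Z_j}=\frac1m\sum_{i=1}^m\delta_{Z_{J_i}},
\qquad
\bb Q_1=\sum_{j=1}^nM(S_j)\,\delta_{Z_j}.
\]
We allow $m=\infty$, meaning that $M$ is known and $\hat G=\bb Q_1$.

Let $\F$ be a countable class of measurable functions of $Z$ with envelope $F=\sup_{g\in\F}|g|$. Write $\|\rho\|_\F=\sup_{g\in\F}|\rho(g)|$ and $H(x)=\E[F(Z)^2|X=x]^{1/2}$. Our benchmark is an oracle who sees the empirical measure $\bb O_k$ of $k$ iid draws from $Q$. When $Q(F)<\infty$, its error decreases to a limit,
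\[
\Delta(\F):=\lim_{k\to\infty}\E\|\bb O_k-Q\|_\F ,
\]
and $\F$ is a $Q$-Glivenko--Cantelli class exactly when $\Delta(\F)=0$.

{\bf Finite dimensions.} Here $\cl X=\bb R^p$ with any norm, and $q_0,q_1\in[1,\infty]$ are H\"older conjugates.

\begin{assumption}\label{as:1}
$f\in L^{q_0}(N)$.
\end{assumption}

\begin{assumption}\label{as:2}
For some $r$ with $\max(2,q_1)\le r\le 2q_1$, we have $H\in L^r(N)$, and the sample sizes satisfy $m\ge c\,n^{2/r-1/q_1}$ for a constant $c>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}, \ref{as:2},
\begin{equation}\label{eq:main}
\|\hat G-Q\|_\F\rightarrow\Delta(\F)\quad\text{in $L^2$ as }n,m\to\infty .
\end{equation}
In particular, NNM is $L_2$-consistent uniformly over $\F$ if and only if $\F$ is $Q$-Glivenko--Cantelli.
\end{theorem}

For a single function and $r=2q_1$, the condition on $m$ is vacuous and we recover Theorems 1--3 of \cite{sharpnack}. Densities are no longer needed, and noisy responses are allowed for every $q_0$, not only $q_0=2$. If $M$ is known, or merely $m\ge c\sqrt n$, the moment order drops from $2q_1$ to $\max(2,q_1)$.

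{\bf Separable metric spaces.} Consistency requires at least that NNM be asymptotically unbiased for indicators,
\begin{equation}\label{eq:U}
\bb P\{X_{J_1}\in A\}\rightarrow M(A)\quad\text{for every Borel }A\subset\cl X .\tag{U}
\end{equation}
Neither noise nor uniformity adds a further obstacle.

\begin{theorem}\label{thm:metric}
In a separable metric space, \eqref{eq:U} holds if and only if \eqref{eq:main} holds for every conditional law of $Y$ and every class $\F$ with bounded $H$.
\end{theorem}

Lemma \ref{lem:density} shows that \eqref{eq:U} holds whenever $N$ satisfies the Lebesgue density theorem.

{\bf Finite samples.} Throughout, $\varepsilon_j$ are uniform signs and $\xi_j$ are standard exponential variables, all independent of each other and of the data. The products $\varepsilon_j\xi_j$ are Laplace distributed, and we define the Laplace complexity
\[
\Lap_k(\F):=\E\sup_{g\in\F}\Big|\frac1k\sum_{j=1}^k\varepsilon_j\xi_j\,g(Z_j)\Big|.
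\]
We write $C$ for universal constants and $C_p$ for constants that depend only on $p$.

\begin{theorem}\label{thm:sym}
Let $\cl X=\bb R^p$ and $f\le\beta$. For all $n,m$ and every countable $\F\subset L^2(P)$,
\[
\E\|\hat G-\E\hat G\|_\F\le C_p\,\beta\,\Lap_{n\wedge m}(\F).
\]
\end{theorem}

Section \ref{sec:sharp} gives a matching lower bound, and shows that Rademacher or Gaussian multipliers would make the statement false.

Under an entropy condition we can remove both the bound on $f$ and the finite dimension. Let $\cl J(\F)=\int_0^1\sup_\pi\sqrt{1+\log\cl N(t,\F,L^2(\pi))}\,\dr t$, where $\cl N$ is the covering number and $\pi$ ranges over finitely supported probability measures. For indicators of a class of VC dimension $V\ge1$, we have $\cl J(\F)\le C\sqrt V$. Let
\[
\kappa_n:=\E\sum_{j=1}^nM(S_j)^2
\]
be the probability that two target points share a match.

\begin{theorem}\label{thm:vc}
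In any separable metric space, if $F\le1$ then
\[
\E\|\hat G-\E\hat G\|_\F\le C\,\cl J(\F)\sqrt{\kappa_n+1/m}.
\]
In $\bb R^p$, under Assumption \ref{as:1}, $\kappa_n\le C_p\|f\|_{q_0}^2\,n^{-\min(1,2/q_1)}$.
\end{theorem}

\subsection{Comparison to prior work}

Most of the theory of matching concerns one mean at a time. Abadie and Imbens \cite{abadie} analyzed the bias. Lin, Ding and Han \cite{lin} related matching to density ratio estimation, and Chen and Han \cite{chen} proved limit theorems for a fixed number of matches. Mean squared error rates for smooth regression functions are given in \cite{pty,vty}, and Viel \cite{viel} extends them to unbounded supports and density ratios. These results complement ours: Theorems \ref{thm:sym} and \ref{thm:vc} control the fluctuations, and we prove no new rate for the bias.

The uniform results that we know of assume more about the class. An earlier version of \cite{sharpnack} contains a uniform law under a bracketing condition. Portier, Truquet and Yamane \cite{pty}, who match only the response, prove consistency of empirical risk minimizers for equicontinuous losses on a compact parameter set. They assume a Lipschitz conditional law and a source density bounded above and below on a regular compact support. Li and Yan \cite{li} study policy learning by matching over VC classes. Portier \cite{portier} studies a different process, formed from the $k$ neighbors of a fixed point. The theory of exchangeably weighted empirical processes \cite{pw} covers general classes, but its weights are independent of the data. We are not aware of an earlier exact criterion, or of a symmetrization inequality, for NNM.

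Exponential inequalities for a single function appear in \cite{pty}, with at least of order $\log n$ matches, and in \cite{leluc}, for smooth integrands and with logarithmic factors. Both assume a regular design. Theorem \ref{thm:bern} below uses one match, an arbitrary $N$ and an arbitrary bounded function.

In metric spaces, the link between nearest neighbors and Lebesgue points is well established \cite{cerou,cesari}, and Lemma \ref{lem:density} is a version of it. Unbounded responses can defeat nearest neighbor regression even in spaces of $\sigma$-finite dimension \cite{gpww}, and we do not attempt unbounded $H$ in Theorem \ref{thm:metric}.

Several of our tools are borrowed. The cone argument is Stone's \cite{stone,biau}. The second moment calculation for a cell follows \cite{dglw,sharpnack}, and the use of the Efron--Stein inequality follows \cite{sharpnack}. Theorem \ref{thm:sym} uses the decomposition theorem of Bednorz and Martynek \cite{bm,talagrand}, and Theorem \ref{thm:vc} uses an inequality of Ivanisvili, van Handel and Volberg \cite{ivv}. These two are stated in Appendix \ref{app:lem}. Symmetrization and contraction for independent sums, and Dudley's entropy bound, are used as in \cite{vdvw,blm}.

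\section{Joint measure of Voronoi cells}

Let $B(x,u)$ be the set of marked points that $x$ strictly prefers to $u$, and define
\[
b(x,u)=N(B(x,u)),\qquad k_n(x,u)=n(1-b(x,u))^{n-1},\qquad w_n(u)=\int k_n(x,u)\,M(\dr x).
\]
The match of $x$ has $N$-density $k_n(x,\cdot)$. Since this integrates to one for every $n$, the variable $b(x,X_1)$ is uniform on $[0,1]$. Also, $w_n(u)=n\E[M(S_1)|X_1=u]$ and $\E\hat G(g)=\int g\,w_n\,\dr P$. Rotating all marks shows that $w_n(u)$ does not depend on the mark of $u$.

The first lemma holds in any separable metric space.

\begin{lemma}\label{lem:joint}
Let $n\ge k$ and $l=\lfloor n/k\rfloor$. Restricted to the event that $J_1,\ldots,J_k$ are distinct, the law of $(Z_{J_1},\ldots,Z_{J_k})$ has $P^k$-density at most $(2k)^k\prod_iw_l(u_i)$, where $u_i$ is the covariate of the $i$th argument. For $n\ge2$ and $l=\lfloor n/2\rfloor$,
\begin{equation}\label{eq:square}
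n\,\E[M(S_1)^2|X_1=u]\le\min\{w_n(u),\,16\,w_l(u)^2/n\}.
\end{equation}
\end{lemma}

\begin{proof}
There are at most $n^k$ choices of indices, and the other $n-k$ points must avoid every $B(x_i,u_i)$. So the density is at most
\[
n^k\int\big(1-\max_ib(x_i,u_i)\big)^{n-k}\prod_iM(\dr x_i)\le n^k\prod_i\int(1-b(x,u_i))^{l-1}M(\dr x),
\]
because $k(l-1)\le n-k$. Now use $n/l\le2k$. In the same way,
\[
\E[M(S_1)^2|X_1=u]\le\iint\big(1-b(x,u)\vee b(x',u)\big)^{n-1}M(\dr x)M(\dr x')\le (w_l(u)/l)^2 .
\]
Together with $M(S_1)^2\le M(S_1)$, this gives \eqref{eq:square}.
\end{proof}

For the rest of this section $\cl X=\bb R^p$ and $\Gamma=5^p+2$. We use Stone's argument in the following form.

\begin{lemma}\label{lem:cones}
For each marked point $u$, the other marked points can be partitioned into Borel sets $C_1(u),\ldots,C_\Gamma(u)$, translates by $u$ of fixed sets, so that the following hold.
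\begin{enumerate}
\item[(1)] If $D\subset C_i(u)$ is Borel and $N(D)>t>0$, there is $D_t\subset D$ with $N(D_t)\ge t$ such that $D_t\subset B(x,u)$ for all $x\in D$ outside a set of $N$-measure at most $t$.
\item[(2)] $\int\varphi(b(x,u))\,N(\dr x)\le\Gamma\int_0^1\varphi$ for every nonincreasing $\varphi\ge0$.
\item[(3)] $\|w_n\|_s\le\Gamma\|f\|_{q_0}\,n^{(1/q_0-1/s)_+}$ for $1\le s\le\infty$, with norms taken under $N$.
\end{enumerate}
\end{lemma}

The cell measures depend on each other and on the data. Nevertheless, in monotone subadditive functionals they can be replaced by independent exponentials.

\begin{lemma}\label{lem:dom}
Let $\Psi(a)=\Psi(a;Z_1,\ldots,Z_n)\ge0$ be jointly measurable, and nondecreasing and subadditive in $a\in[0,\infty)^n$. Suppose that $\Psi(a)$ does not depend on $Z_j$ when $a_j=0$. Then
\[
\E\,\Psi\big(nN(S_1),\ldots,nN(S_n)\big)\le24\Gamma\;\E\,\Psi(\xi_1,\ldots,\xi_n).
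\]
\end{lemma}

\begin{proof}
For $n=1$, use $\bb P\{\xi_1\ge1\}=1/e$. Otherwise split $[n]$ into sets $I,I^c$ of sizes at least $n/3$. Extend $(X_j)_{j\in I^c}$ to an infinite iid sequence, and let $\cl P$ consist of its first $\tau$ terms, where $\tau$ is an independent Poisson$(n/6)$ variable. Then $\cl P$ is a Poisson process with intensity $nN/6$, independent of $Z_I=(Z_j)_{j\in I}$.

Let $V_j$, $j\in I$, be the Voronoi cells of the subsample indexed by $I$. Put $D_{ji}=V_j\cap C_i(X_j)$ and
\[
\omega_{ji}=N\{x\in D_{ji}:\ B(x,X_j)\cap D_{ji}\cap\cl P=\emptyset\}.
\]
Given $Z_I$, the variable $\omega_{ji}$ depends only on $\cl P\cap D_{ji}$. The sets $D_{ji}$ are disjoint, so the $\omega_{ji}$ are conditionally independent. By Lemma \ref{lem:cones}(1), $\omega_{ji}>t$ forces $\cl P$ to avoid a fixed set of measure at least $t$. Thus, given $Z_I$, $n\omega_{ji}$ is stochastically smaller than $6\xi_j$.

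The event $\tau\le n/3$ is independent of the sample and has probability at least $1/2$. On it $\cl P$ is part of the sample, so $N(S_j)\le\sum_i\omega_{ji}$ for $j\in I$. Setting the coordinates outside $I$ to zero,
\[
\tfrac12\E\Psi\big((nN(S_j))_{j\in I}\big)\le\sum_{i=1}^\Gamma\E\Psi\big((n\omega_{ji})_{j\in I}\big)\le6\Gamma\,\E\Psi(\xi_1,\ldots,\xi_n).
\]
Exchange the roles of $I$ and $I^c$ and add.
\end{proof}

Lemma \ref{lem:dom} does not capture cancellation. That is supplied by the following inequality.

\begin{theorem}[Bernstein inequality for the 1NN measure]\label{thm:bern}
Let $\cl X=\bb R^p$ and $f\le\beta$. For every bounded measurable $h$, and all $n\ge1$ and $t>0$,
\[
\bb P\Big\{|\bb Q_1(h)-\E\bb Q_1(h)|>C_p\,\beta\Big(\|h\|_{L^2(P)}\sqrt{\frac tn}+\|h\|_\infty\frac tn\Big)\Big\}\le2e^{-t}.
\]
\end{theorem}

The proof, in Appendix \ref{app:proofs}, uses the entropy method. The difficulty is that one observation can have a large influence when it borders a large empty region. We show that such regions remain exponentially unlikely after the law of the sample is exponentially tilted by $\bb Q_1(h)$.

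\section{Proving uniform $L_2$-consistency of NNM}

This section proves Theorems \ref{thm:main} and \ref{thm:metric}. Write $\Phi(\rho)=\|\rho-Q\|_\F$, which is convex in $\rho$. We bound $\Phi(\hat G)$ from above and from below for bounded classes, and then truncate.

{\bf Matching is no worse than the oracle.} A fixed number of matches behaves in the limit like an iid target sample, even against discontinuous test functions.

\begin{lemma}\label{lem:iid}
Under \eqref{eq:U}, $w_n\to f$ weakly in $L^1(N)$ and $\kappa_n\to0$. For each fixed $k$ and bounded measurable $\psi$,
\[
\E\psi(Z_{J_1},\ldots,Z_{J_k})\rightarrow\int\psi\,\dr Q^k .
\]
\end{lemma}

\begin{proof}
By the Vitali--Hahn--Saks theorem, \eqref{eq:U} implies that $(w_n)$ is uniformly integrable and converges weakly to $f$. By \eqref{eq:square}, for every $K$,
\[
\kappa_n\le\frac{16K^2}n+\int_{\{w_l>K\}}w_n\,\dr N .
\]
Since $N\{w_l>K\}\le1/K$, uniform integrability gives $\kappa_n\to0$.

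Let $|h|\le1$. Then $\E\bb Q_1(h)\to Q(h)$. Deleting $Z_j$ changes $\bb Q_1(h)$ by at most $2M(S_j)$, so its variance is at most $4\kappa_n$ by the Efron--Stein inequality. Hence, for bounded $h_1,\ldots,h_k$,
\[
\E\prod_ih_i(Z_{J_i})=\E\prod_i\bb Q_1(h_i)\rightarrow\prod_iQ(h_i).
\]
This proves the claim for linear combinations of indicators of rectangles. Any bounded $\psi$ is an $L^1(P^k)$-limit of such combinations with the same bound. The indices $J_i$ are distinct except with probability $k^2\kappa_n$, and the densities in Lemma \ref{lem:joint} are uniformly integrable. So the approximation error is small uniformly in large $n$, and it is also small under $Q^k\ll P^k$.
\end{proof}

Suppose that $F\le1$ and fix $k$. For $m\ge k$, including $m=\infty$, $\hat G$ is a conditional expectation of the empirical measure of the first $k$ matches. Jensen's inequality and Lemma \ref{lem:iid} give
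\[
\limsup_{n,m\to\infty}\E\Phi(\hat G)^2\le\E\Phi(\bb O_k)^2\le(\E\Phi(\bb O_k))^2+1/k,
\]
where the last step is the bounded differences bound on the variance. Letting $k\to\infty$,
\begin{equation}\label{eq:upper}
\limsup_{n,m\to\infty}\E\Phi(\hat G)^2\le\Delta(\F)^2 .
\end{equation}

{\bf Matching is no better than the oracle.} This direction needs an argument, since data-dependent weights can integrate a given function more accurately than iid sampling does.

\begin{lemma}\label{lem:lower}
Under \eqref{eq:U}, if $F\le1$ then $\liminf_n\E\Phi(\bb Q_1)\ge\Delta(\F)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is $1$-Lipschitz for the total variation norm $\|\cdot\|_1$. Suppose that $\E\Phi(\bb Q_1)\le c$ for infinitely many $n$, and fix $\epsilon>0$. By Mazur's lemma, a finite convex combination of the corresponding $w_n$ is within $\epsilon$ of $f$ in $L^1(N)$. Take the same combination of the 1NN measures, built on nested samples. It has the form $\rho=\sum_{j\le n}W_j\delta_{Z_j}$, where $(W_j)$ is a probability vector depending on $Z_1,\ldots,Z_n$, and
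\[
\E\Phi(\rho)\le c,\qquad\|\E\rho-Q\|_1\le\epsilon .
\]
From now on $n$ is fixed.

Consider a finite partition $A_1,\ldots,A_s$ into sets of positive $P$-measure, and let $\cl G$ record which part contains each $Z_j$. Rectangles generate the product $\sigma$-field, so we can choose the partition such that $W_j'=\E[W_j|\cl G]$ and $Q'=\sum_iQ(A_i)P(\cdot|A_i)$ satisfy
\[
\sum_j\E|W_j-W_j'|\le\epsilon,\qquad\|Q'-Q\|_1\le\epsilon .
\]
Put $\rho'=\sum_jW'_j\delta_{Z_j}$, $\hat a_i=\rho'(A_i)$ and $a_i^*=Q(A_i)$. Then $\|\E\hat a-a^*\|_1\le2\epsilon$.

For a probability vector $a$ and positive integers $\ell_1,\ldots,\ell_s$, let $\phi(a,\ell)=\E\Phi(\sum_ia_i\hat P_i)$, where the $\hat P_i$ are independent empirical measures of $\ell_i$ draws from $P(\cdot|A_i)$. The value of $\ell_i$ is irrelevant when $a_i=0$. By Jensen's inequality, $\phi(a,\ell)$ is nonincreasing in each $\ell_i$. Its limit $\phi(a)$ as all $\ell_i\to\infty$ is convex and $1$-Lipschitz in $a$.

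Given $\cl G$, the weights $W_j'$ are constants, and the $Z_j$ are independent with laws $P(\cdot|A_i)$. Averaging over permutations within each part gives $\E[\Phi(\rho')|\cl G]\ge\phi(\hat a)$. Therefore
\[
c+\epsilon\ge\E\Phi(\rho')\ge\phi(\E\hat a)\ge\phi(a^*)-2\epsilon .
\]
Let $\bb O_k'$ be the empirical measure of $k$ draws from $Q'$. Conditioning on the number of draws in each part and using the law of large numbers, we get $\E\Phi(\bb O_k')\to\phi(a^*)$. A maximal coupling of each draw gives $|\E\Phi(\bb O_k')-\E\Phi(\bb O_k)|\le\epsilon$. Hence $c\ge\Delta(\F)-4\epsilon$.
\end{proof}

Since $\E\Phi(\hat G)\ge\E\Phi(\bb Q_1)$, Lemma \ref{lem:lower} and \eqref{eq:upper} give $\E(\Phi(\hat G)-\Delta(\F))^2\to0$. By scaling, \eqref{eq:U} implies \eqref{eq:main} for every uniformly bounded class.

{\bf Unbounded classes.} Let $F_K=F\,1\{F>K\}$ and $H_K=\E[F_K^2|X]^{1/2}$. Replacing each $g$ by $g\,1\{F\le K\}$ changes $\Phi(\hat G)$ by at most $\hat G(F_K)+Q(F_K)$, and changes $\Delta(\F)$ by at most $2Q(F_K)$. In both theorems $Q(F)\le\int fH\,\dr N<\infty$. It therefore suffices to show that
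\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\limsup_{n,m\to\infty}\E\hat G(F_K)^2=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Assume \eqref{eq:U} and let $H$ be bounded. Then
\[
\E\hat G(F_K)^2\le\int w_nH_K^2\,\dr N\rightarrow\int fH_K^2\,\dr N,
\]
and dominated convergence gives \eqref{eq:tail}. For the converse, take $\F=\{1_A\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:U} holds by Lemma \ref{lem:density}. If $q_0=1$ then $H$ is bounded and Theorem \ref{thm:metric} applies. Otherwise $r<\infty$. Expand the square over pairs of target points, and separate the pairs according to whether their matches differ. With $l=\lfloor n/2\rfloor$, Lemma \ref{lem:joint} gives
\[
\E\hat G(F_K)^2\le\frac1m\int w_nH_K^2\,\dr N+16\Big(\int w_lH_K\,\dr N\Big)^2+\frac{16}n\int w_l^2H_K^2\,\dr N .
\]
Let $1/s=1-2/r$. By H\"older's inequality and $r\ge q_1$, this is at most
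\[
\Big(\frac{\|w_n\|_s}m+16\|w_l\|_{q_0}^2+\frac{16}n\|w_l\|_{2s}^2\Big)\|H_K\|_r^2 .
\]
We have $1/q_0-1/s=2/r-1/q_1\ge0$ and $1/q_0-1/(2s)\le1/2$. So the bracket is bounded, by Lemma \ref{lem:cones}(3) and Assumption \ref{as:2}. Since $\|H_K\|_r\to0$, \eqref{eq:tail} follows.
\end{proof}

\section{A closer look at the results and their assumptions}

\subsection{Sharpness and comparison to inverse probability weighting}\label{sec:sharp}

{\bf The conditions of Theorem \ref{thm:main}.} The moment order $\max(2,q_1)$ cannot be lowered. Let $N$ be uniform on $[0,1]$. If $r<q_1$, there are $f\in L^{q_0}$ and $g\in L^r$ with $Q(|g|)=\infty$. If $r<2$, take $M=N$ and a nonnegative $g\in L^r\setminus L^2$. Then $\E\bb Q_1(g)^2=\infty$ for every $n$, because $\E[M(S_1)^2|X_1]$ is bounded away from zero.

The Glivenko--Cantelli property is strictly weaker than finite bracketing. Take indicators of independent events with probabilities $1/i$, $i\ge1$. In $k$ draws, Hoeffding's inequality controls the first $k^3$ events, and with probability tending to one no later event occurs twice. Yet any finite partition of this class has a part whose union has probability one and whose intersection is null.

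{\bf The multipliers in Theorem \ref{thm:sym}.} Let $M=N$ be uniform on $[0,1]$, let $Y$ be independent of $X$, and let $\F$ be \emph{any} class of centered functions of $Y$. The cell $S_j$ contains at least half of the spacing $U_j$ to the right of $X_j$. The vector $(U_j)$ has the law of $(\xi_j/\sum_{i=0}^n\xi_i)_j$, and the denominator is independent of these ratios. Desymmetrization and contraction, given the covariates, yield
\[
\E\|\hat G-\E\hat G\|_\F\ge\E\|\bb Q_1\|_\F\ge\frac14\,\E\Big\|\sum_j\varepsilon_jU_j\delta_{Z_j}\Big\|_\F=\frac{n\,\Lap_n(\F)}{4(n+1)}\ge\frac{\Lap_n(\F)}8 .
\]
So for $m\ge n$, Theorem \ref{thm:sym} is attained up to a constant by every such class. Now let $Y$ be uniform on $[n^3]$ and let $\F$ consist of the centered indicators of singletons. The responses are distinct except with probability $1/n$, so $\Lap_n(\F)\asymp(\log n)/n$. The Rademacher and Gaussian complexities have the smaller orders $1/n$ and $\sqrt{\log n}/n$.

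{\bf Inverse probability weighting (IPW).} Let $\cl R_k(\F)$ be the Rademacher complexity, defined like $\Lap_k(\F)$ without the $\xi_j$. When $f\le\beta$ is known, the expected worst-case error of IPW is at most $2\beta\cl R_n(\F)$. The multiplier inequality \cite[Lemma 2.9.1]{vdvw} gives
\[
\sqrt n\,\Lap_n(\F)\le C\max_{k\le n}\sqrt k\,\cl R_k(\F).
\]
Thus any bound $\cl R_k(\F)\le A/\sqrt k$, valid for all $k$, bounds the fluctuations of NNM by $C_p\beta A/\sqrt{n\wedge m}$. No logarithm is lost, and $f$ need not be known.

\subsection{Separable metric spaces}

Say that $N$ has the \emph{density property} if, for each Borel set $A$ and $N$-almost every $x$, the $N$-proportion of $A$ in the closed ball of radius $t$ about $x$ tends to $1_A(x)$ as $t\downarrow0$. By Besicovitch's theorem, every probability measure on a finite dimensional normed space has this property \cite[Sections 2.8--2.9]{federer}.

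\begin{lemma}\label{lem:density}
If $N$ has the density property, then \eqref{eq:U} holds for every $M\ll N$.
\end{lemma}

\begin{proof}
Fix $A$ and a point $x$ in the support of $N$ at which the proportions converge. Open balls are increasing unions of closed balls, so the proportions in open balls have the same limit. Given that the second nearest neighbor of $x$ is $u$, at distance $R$, the nearest has law $N(\cdot|B(x,u))$. The set $B(x,u)$ consists of the open ball of radius $R$ with all marks, and the sphere of radius $R$ with an arc of marks. So the location of the match is drawn from a mixture of $N$ conditioned on the open ball and $N$ conditioned on the closed ball; it equals $x$ if $R=0$. Since $R\to0$ in probability, the match lies in $A$ with probability tending to $1_A(x)$. By separability the support has full measure, and we integrate over $M$.
\end{proof}

\section{Applications to missing data problems}

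\subsection{Distributions of missing variables}

For real $Y$, take $\F=\{1\{y\le t\}:t\text{ rational}\}$. In $\bb R^p$, Theorem \ref{thm:main} shows that the matched distribution function converges uniformly to the target one, assuming only $M\ll N$. If $f\in L^2(N)$, Theorem \ref{thm:vc} bounds its fluctuations by $C_p\|f\|_2n^{-1/2}+Cm^{-1/2}$.

More generally, let $f$ be bounded and let $\F$ be any $P$-Donsker class with $P(F^2)<\infty$. Let $\F_\delta$ consist of the differences of members of $\F$ with $L^2(P)$ norm at most $\delta$. Then $\lim_{\delta\to0}\limsup_k\sqrt k\,\Lap_k(\F_\delta)=0$ by \cite[Lemmas 2.3.11 and 2.9.1]{vdvw}. Theorem \ref{thm:sym} applied to $\F_\delta$ shows that $\sqrt{n\wedge m}\,(\hat G-\E\hat G)$ is asymptotically equicontinuous. It therefore converges weakly in $\ell^\infty(\F)$ whenever its finite dimensional distributions converge.

\subsection{Training under covariate shift}

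Let $\F$ be a class of losses and let $\hat g$ minimize $\hat G(g)$ over $\F$. Its excess target risk is at most $2\|\hat G-Q\|_\F$; for an approximate minimizer, add the optimization error. Under Assumptions \ref{as:1}, \ref{as:2}, this bound tends to zero in $L^2$ for every $Q$-Glivenko--Cantelli class. If $f\le\beta$, then
\[
\E\,Q(\hat g)-\inf_{g\in\F}Q(g)\le2\sup_{g\in\F}|\E\hat G(g)-Q(g)|+C_p\,\beta\,\Lap_{n\wedge m}(\F).
\]
The first term is the largest bias of a single mean, so it can be bounded one function at a time. For example, it is at most $2L\,\E\,d(X_1^*,X_{J_1})$ when the conditional risks $\E[g(Z)|X=\cdot\,]$ are $L$-Lipschitz, even if the losses are discontinuous.

\appendix

\section{Lemmata}\label{app:lem}

The following four results are quoted from the literature. We write $\gamma_1,\gamma_2$ for Talagrand's generic chaining functionals; they enter only through Lemmas \ref{lem:chain} and \ref{lem:decomp}.

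\begin{lemma}[{\cite[Theorem 6.6]{blm}}]\label{lem:lsi}
Let $T$ be a bounded function of $n$ independent variables, and let $T^{(j)}$ be a bounded function of all but the $j$th. Put $\varphi(t)=e^t-t-1$ and ${\rm Ent}(V)=\E[V\log V]-\E V\log\E V$. For all real $\lambda$,
\[
{\rm Ent}(e^{\lambda T})\le\sum_{j=1}^n\E\big[e^{\lambda T}\varphi(-\lambda(T-T^{(j)}))\big].
\]
\end{lemma}

\begin{lemma}[{Generic chaining, \cite{talagrand}; \cite[Theorem 3.5]{dirksen}}]\label{lem:chain}
Let $0\in\F_1$, and let $(V_g)_{g\in\F_1}$ satisfy $V_0=0$ and, for all $g,h\in\F_1$ and $t>0$,
\[
\bb P\big\{|V_g-V_h|>A\big(\|g-h\|_{L^2(P)}\sqrt{t/n}+\|g-h\|_\infty\,t/n\big)\big\}\le2e^{-t}.
\]
Then the expected maximum of $|V_g|$ over any finite subset of $\F_1$ is at most
\[
CA\big(\gamma_2(\F_1,L^2(P))/\sqrt n+\gamma_1(\F_1,L^\infty)/n\big).
\]
\end{lemma}

\begin{lemma}[{Decomposition theorem, \cite{bm}; \cite[Theorem 6.8.3]{talagrand}}]\label{lem:decomp}
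Let $\F\subset L^2(P)$ be a countable class of centered functions, and let $S=\E\sup_{g\in\F}|\sum_{j\le n}g(Z_j)|$. There are classes $\F_1\ni0$ and $\F_2$ with $\F\subset\F_1+\F_2$ and
\[
\gamma_2(\F_1,L^2(P))\le\frac{CS}{\sqrt n},\qquad\gamma_1(\F_1,L^\infty)\le CS,\qquad\E\sup_{h\in\F_2}\sum_{j\le n}|h(Z_j)|\le CS .
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.4]{ivv}}]\label{lem:ivv}
Let $\rho$ map $\{-1,1\}^n$ into a seminormed space. Let $D_j\rho(\varepsilon)=(\rho(\varepsilon)-\rho(\varepsilon^j))/2$, where $\varepsilon^j$ is $\varepsilon$ with its $j$th sign reversed. For $t>0$, let $\vartheta_j(t)$ be iid, independent of $\varepsilon$, and obtained by standardizing a random sign of mean $e^{-t}$ to have mean $0$ and variance $1$. Then
\[
\E\|\rho(\varepsilon)-\E\rho(\varepsilon)\|\le\int_0^\infty\E\Big\|\sum_j\vartheta_j(t)D_j\rho(\varepsilon)\Big\|\frac{\dr t}{\sqrt{e^{2t}-1}} .
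\]
\end{lemma}

\section{Proofs of main results}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cones}]
Translate so that $u$ is the origin of $\bb R^p\times\bb T$. By comparing volumes, a maximal $1/2$-separated subset of the unit sphere has at most $5^p$ points. So the sphere splits into at most $5^p$ Borel pieces, in each of which all distances are less than $1$. For each piece take the set $\{te:t>0,\ e\text{ in the piece}\}\times\bb T$, and on it let $\ell$ be the norm of the location. Add the two sets $\{0\}\times(0,1/2]$ and $\{0\}\times(-1/2,0)$, and on them let $\ell$ be the absolute value of the mark.

If $x,u'$ lie in the same set and $\ell(u')\le\ell(x)$, then $u'\in B(x,u)$. This is clear for the last two sets. For the others, $0<t'\le t$ gives $\|te-t'e'\|\le(t-t')+t'\|e-e'\|<t$.

(1) Let $s$ be the least number with $N(D\cap\{\ell\le s\})\ge t$, and put $D_t=D\cap\{\ell\le s\}$. Then $N(D\cap\{\ell<s\})\le t$, and $D_t\subset B(x,u)$ for every $x\in D$ with $\ell(x)\ge s$.

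(2) Let $D=\{x\in C_i(u):b(x,u)\le t\}$. If $N(D)>t'>t$, then (1) gives an $x\in D$ with $b(x,u)\ge t'$, a contradiction. Hence $N\{x:b(x,u)\le t\}\le\Gamma t$. Integrate over the level sets of $\varphi$.

(3) By (2), $\int k_n(x,u)N(\dr x)\le\Gamma$, which settles the case $q_0=\infty$. Otherwise H\"older's inequality gives
\[
w_n(u)^{q_0}\le\Gamma^{q_0-1}\int k_n(x,u)f(x)^{q_0}N(\dr x).
\]
Integrating in $u$ gives $\|w_n\|_{q_0}\le\Gamma\|f\|_{q_0}$, which covers $s\le q_0$. Using $k_n\le n$ gives $\|w_n\|_\infty\le\Gamma n^{1/q_0}\|f\|_{q_0}$. Interpolate between the two for $s>q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bern}]
Only $t>\log2$ needs proof, and $\beta\ge1$, so a large $C_p$ covers $n\le3$. Let $n\ge4$, normalize so that $\|h\|_\infty=1/2$, and fix $|\lambda|\le1/(40\Gamma)$.

For a nonempty configuration $\bo z=(z_1,\ldots,z_l)$, let
\[
T(\bo z)=\frac n\beta\sum_jM(S_j(\bo z))\,h(z_j).
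\]
Since $f\le\beta$, any two configurations satisfy
\begin{equation}\label{eq:lip}
|T(\bo z)-T(\bo z')|\le n\,N\{x:x\text{ has different matches in $\bo z$ and $\bo z'$}\}.
\end{equation}
Call a set \emph{empty} if it contains no covariate of the configuration. Let $S(u)=\{x:B(x,u)\text{ is empty}\}$, which contains the cell that $u$ would receive if it were inserted. Write $T_l=T(Z_1,\ldots,Z_l)$ and $A_l=\E e^{\lambda T_l}$. Let $\bb P_l$ and $\E_l$ refer to the tilted law with density $e^{\lambda T_l}/A_l$ relative to $P^l$.

{\bf Step 1: empty sets under the tilted law.} We claim that for $n/2\le l\le n$ and every Borel set $U$,
\begin{equation}\label{eq:void}
v(U):=\bb P_l\{U\text{ is empty}\}\le2e^{-nN(U)/4}.
\end{equation}
Let $\Lambda=\sup_Uv(U)e^{nN(U)/4}$, which lies in $[1,e^{n/4}]$. Choose $U$ with $v(U)e^{n\alpha/4}\ge\Lambda/2$, where $\alpha=N(U)$. It suffices to prove that $v(U)\le e^{-n\alpha/4}$ for this one set. That is trivial if $\alpha=0$, and $\alpha<1$ because $v(U)>0$.

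Let $\bb P^U$ be $\bb P_l$ conditioned on $U$ being empty. For every $D$ disjoint from $U$, the choice of $U$ gives
\[
\bb P^U\{D\text{ is empty}\}=\frac{v(U\cup D)}{v(U)}\le2e^{-nN(D)/4}.
\]
Apply Lemma \ref{lem:cones}(1) to $D=C_i(u)\setminus U$. If $N(S(u)\cap D)>t$, then $D_t$ is empty. Integrating in $t$ and summing over $i$,
\begin{equation}\label{eq:outside}
\E^UN(S(u)\setminus U)\le8\Gamma/n\quad\text{for every }u .
\end{equation}

Let $\bo Z'$ consist of $l$ iid draws from $P(\cdot|X\notin U)$. Form $\bo Z$ by replacing each of them, independently with probability $\alpha$, by a fresh draw from $P(\cdot|X\in U)$. Then $\bo Z\sim P^l$. Tilting this joint law by $e^{\lambda T(\bo Z')}$ gives $\bo Z'$ the law $\bb P^U$, and leaves the replacements independent of $\bo Z'$ with their original law. Keeping the symbol $\E^U$ for the tilted joint law, Jensen's inequality gives
\[
\frac{(1-\alpha)^l}{v(U)}=\frac{\E e^{\lambda T(\bo Z)}}{\E e^{\lambda T(\bo Z')}}=\E^Ue^{\lambda(T(\bo Z)-T(\bo Z'))}\ge\exp\big(-|\lambda|\,\E^U|T(\bo Z)-T(\bo Z')|\big).
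\]
A point whose match changes lies in one of three sets:
\begin{itemize}
\item the union of the $\bo Z'$-cells of the replaced observations, which has expected $N$-measure $\alpha$;
\item the set $U$, which has measure $\alpha$;
\item the union of $S(u)\setminus U$ over the fresh covariates $u$, with $S(u)$ computed from all of $\bo Z'$. By \eqref{eq:outside}, this has expected measure at most $l\alpha\cdot8\Gamma/n$.
\end{itemize}
By \eqref{eq:lip}, $\E^U|T(\bo Z)-T(\bo Z')|\le10\Gamma n\alpha$. Hence $v(U)\le e^{-l\alpha+10\Gamma|\lambda|n\alpha}\le e^{-n\alpha/4}$, which proves \eqref{eq:void}.

{\bf Step 2: cells under the tilted law.} Put $s(u)=nN(S(u))$. By \eqref{eq:void} and Lemma \ref{lem:cones}(1) with $D=C_i(u)$, for every $u$ and $n/2\le l\le n$,
\begin{equation}\label{eq:cell}
\bb P_l\{s(u)>t\}\le2\Gamma e^{-t/(4\Gamma)},\qquad\E_l\,s(u)\le8\Gamma .
\end{equation}
Inserting an observation at $u$ changes $T$ by at most $s(u)$. By Jensen's inequality, $A_{l+1}\ge e^{-8\Gamma|\lambda|}A_l$, and so $A_{n-2}\le2A_n$.

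{\bf Step 3: the entropy bound.} Apply Lemma \ref{lem:lsi} to $T_n$, with $T^{(j)}$ obtained by deleting $Z_j$. Let $D=T_n-T_{n-1}$. By exchangeability and the bound $e^t\varphi(-t)\le t^2e^{|t|}$,
\[
{\rm Ent}(e^{\lambda T_n})\le n\lambda^2\,\E\big[e^{\lambda T_{n-1}}D^2e^{|\lambda D|}\big].
\]
Let $\sigma=nN(S_n)$, and let $J'(x)$ index the match of $x$ among the first $n-1$ observations. Then $|D|\le\sigma$ and, by the Cauchy--Schwarz inequality,
\[
D^2\le\sigma\,n\int_{S_n}\big(h(Z_n)-h(Z_{J'(x)})\big)^2N(\dr x).
\]
By symmetry in $Z_1,\ldots,Z_{n-1}$, we may restrict to $J'(x)=n-1$ at the cost of a factor $n-1$. When $x\in S_n$ and $J'(x)=n-1$, we have $b(x,X_n)\le b(x,X_{n-1})$, and $B(x,X_{n-1})$ contains none of the first $n-2$ covariates. With $s(\cdot)$ computed from those $n-2$ covariates, $\sigma\le s(X_n)$ and $|T_{n-1}-T_{n-2}|\le s(X_{n-1})$.

Condition on $Z_n=z$ and $Z_{n-1}=z'$, with covariates $u$ and $u'$. We obtain
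\[
{\rm Ent}(e^{\lambda T_n})\le\lambda^2n^3A_{n-2}\iiint_{b(x,u)\le b(x,u')}(h(z)-h(z'))^2\,R(x,u,u')\,N(\dr x)P(\dr z)P(\dr z'),
\]
where
\[
R(x,u,u')=\E_{n-2}\big[s(u)\,e^{|\lambda|(s(u)+s(u'))}\,1\{B(x,u')\text{ is empty}\}\big].
\]
Since $4|\lambda|\le1/(10\Gamma)$, \eqref{eq:cell} bounds the fourth moments of $s(u)e^{|\lambda|s(u)}$ and $e^{|\lambda|s(u')}$ by $C_p$. H\"older's inequality and \eqref{eq:void} then give, on the domain of integration,
\[
R(x,u,u')\le C_p\,e^{-nb(x,u')/8}\le C_p\,e^{-nb(x,u)/16}\,e^{-nb(x,u')/16}.
\]
Use $(h(z)-h(z'))^2\le2h(z)^2+2h(z')^2$ and drop the restriction on the domain. The two resulting terms are equal. In the first, integration over $z'$ contributes at most $16/n$, because $b(x,X_1)$ is uniform. Integration over $x$ then contributes at most $16\Gamma/n$, by Lemma \ref{lem:cones}(2). Hence
\[
{\rm Ent}(e^{\lambda T_n})\le C_p\,\lambda^2\,nP(h^2)\,\E e^{\lambda T_n}.
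\]
The derivative of $\lambda^{-1}\log\E e^{\lambda(T_n-\E T_n)}$ is ${\rm Ent}(e^{\lambda T_n})/(\lambda^2\E e^{\lambda T_n})$. Integrating from zero, as in Herbst's argument,
\[
\log\E e^{\lambda(T_n-\E T_n)}\le C_p\,\lambda^2nP(h^2)\quad\text{for }|\lambda|\le1/(40\Gamma).
\]
Since $T_n=n\bb Q_1(h)/\beta$, Chernoff's bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
By monotone convergence we may take $\F$ finite. Replacing each $g$ by $g-P(g)$ leaves the left side unchanged and, by Jensen's inequality, at most doubles $\Lap_k(\F)$. So we assume that $\F$ is centered, and we write $\Lap_k=\Lap_k(\F)$. Jensen's inequality also shows that $\Lap_k$ is nonincreasing, that $k\Lap_k$ is nondecreasing, and that $\cl R_k(\F)\le\Lap_k$.

{\bf Step 1: the non-missing sample.} By symmetrization, the quantity $S$ of Lemma \ref{lem:decomp} is at most $2n\Lap_n$. Write each $g\in\F$ as $g'+g''$ with $g'\in\F_1$ and $g''\in\F_2$, and let $\F',\F''$ be the finite classes of these parts. Theorem \ref{thm:bern} and Lemma \ref{lem:chain} give
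\[
\E\|\bb Q_1-\E\bb Q_1\|_{\F'}\le C_p\,\beta\,\Lap_n .
\]
When $|\lambda|\,\|h\|_\infty\le1/2$, we have $\E e^{\lambda\varepsilon_1\xi_1h(Z_1)}=P\big((1-\lambda^2h^2)^{-1}\big)\le e^{2\lambda^2P(h^2)}$. So Lemma \ref{lem:chain} also applies to the process $n^{-1}\sum_j\varepsilon_j\xi_jg(Z_j)$, and gives $\Lap_n(\F')\le C\Lap_n$. By the triangle inequality, $\Lap_n(\F'')\le C\Lap_n$. The last bound in Lemma \ref{lem:decomp} gives $\max_{h\in\F''}P(|h|)\le C\Lap_n$.

Now apply Lemma \ref{lem:dom} to $\Psi(a)=\max_{h\in\F''}\sum_ja_j|h(Z_j)|$, and then symmetrize and contract:
\begin{align*}
\E\|\bb Q_1-\E\bb Q_1\|_{\F''}&\le2\,\E\max_{h\in\F''}\bb Q_1(|h|)\le\frac{48\Gamma\beta}n\,\E\max_{h\in\F''}\sum_j\xi_j|h(Z_j)|\\
&\le48\Gamma\beta\Big(\max_{h\in\F''}P(|h|)+4\Lap_n(\F'')\Big)\le C_p\,\beta\,\Lap_n .
\end{align*}
Thus $\E\|\bb Q_1-\E\bb Q_1\|_\F\le C_p\beta\Lap_n$, which is the theorem for $m=\infty$.

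{\bf Step 2: the target sample.} It remains to bound $\E\|\hat G-\bb Q_1\|_\F$. Given the non-missing sample, the matches are iid from $\bb Q_1$. This expectation is therefore nonincreasing in $m$, and we may assume that $\theta=m/n\le1$.

Symmetrize, and replace $m$ by a Poisson$(m)$ number of target points, which is at least $m$ with probability at least $1/2$. This gives
\[
\E\|\hat G-\bb Q_1\|_\F\le\frac2m\,\E\Big\|\sum_{i\le m}\varepsilon_i\delta_{Z_{J_i}}\Big\|_\F\le\frac4m\,\E\Big\|\sum_{j\le n}R_j\big(mM(S_j)\big)\delta_{Z_j}\Big\|_\F ,
\]
where the $R_j$ are independent continuous time simple random walks with jump rate one. Let
\[
\Psi(a)=\E\Big[\big\|\textstyle\sum_jR_j(\theta a_j)\delta_{Z_j}\big\|_\F\,\Big|\,Z_1,\ldots,Z_n\Big].
\]
The walks have independent, stationary, centered increments, so $\Psi$ is nondecreasing and subadditive. Since $mM(S_j)\le\theta\lceil\beta\rceil\,nN(S_j)$, Lemma \ref{lem:dom} yields
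\[
\E\|\hat G-\bb Q_1\|_\F\le\frac{96\Gamma\lceil\beta\rceil}m\,\E\Psi(\xi_1,\ldots,\xi_n).
\]
The variables $R_j(\theta\xi_j)$ are iid and symmetric. Counting jumps, for integers $k\ge1$,
\[
\bb P\{|R_j(\theta\xi_j)|\ge k\}\le\Big(\frac\theta{1+\theta}\Big)^k\le\theta\,2^{1-k}.
\]
So $|R_j(\theta\xi_j)|$ is stochastically smaller than $\chi_j(1+2\xi_j)$, where the $\chi_j$ are independent Bernoulli$(\theta)$ variables. Let $K=\sum_j\chi_j$, which has mean $m$. By contraction and Jensen's inequality,
\[
\E\Psi(\xi_1,\ldots,\xi_n)\le3\,\E\Big\|\sum_j\chi_j\varepsilon_j\xi_j\delta_{Z_j}\Big\|_\F=3\,\E[K\Lap_K]\le3\,\E[K+m]\,\Lap_m=6m\Lap_m ,
\]
with $K\Lap_K=0$ when $K=0$. Hence $\E\|\hat G-\bb Q_1\|_\F\le C_p\beta\Lap_{n\wedge m}$, and adding Step 1 proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vc}]
Given the non-missing sample, symmetrization and Dudley's bound give $\E\|\hat G-\bb Q_1\|_\F\le C\cl J(\F)/\sqrt m$.

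Take two independent samples $(Z_j^{1})$ and $(Z_j^{-1})$ from $P^n$, and let $\rho(\varepsilon)$ be the 1NN measure of $(Z_j^{\varepsilon_j})_j$. Then $\rho(\varepsilon)$ and $\rho(-\varepsilon)$ are independent copies of $\bb Q_1$. Apply Lemma \ref{lem:ivv} conditionally on the two samples, and symmetrize with new signs $\varepsilon_j'$:
\[
\E\|\bb Q_1-\E\bb Q_1\|_\F\le2\,\E\|\rho(\varepsilon)-\E_\varepsilon\rho(\varepsilon)\|_\F\le C\sup_{t>0}\E\Big\|\sum_j\varepsilon_j'\vartheta_j(t)D_j\rho(\varepsilon)\Big\|_\F .
\]
The signed measure $D_j\rho(\varepsilon)$ has total variation $v_j\le M(S_j)+M(S_j')$, where $S_j$ and $S_j'$ are the $j$th cells under $\varepsilon$ and $\varepsilon^j$. By the Cauchy--Schwarz inequality, every function $g$ satisfies
\[
\sum_j\vartheta_j(t)^2\big(D_j\rho(\varepsilon)(g)\big)^2\le\int g^2\,\dr\pi,\qquad\pi:=\sum_j\vartheta_j(t)^2\,v_j\,|D_j\rho(\varepsilon)| .
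\]
The measure $\pi$ is finitely supported, and its total mass satisfies $\E\pi(1)=\E\sum_jv_j^2\le4\kappa_n$. Given everything except $\varepsilon'$, the process is sub-Gaussian for the $L^2(\pi)$ metric. Dudley's bound shows that its expected supremum is at most $C\cl J(\F)\sqrt{\pi(1)}$. Taking expectations proves the first claim.

For the second claim, the case $n=1$ is trivial. Otherwise \eqref{eq:square} gives $\kappa_n\le16\|w_{\lfloor n/2\rfloor}\|_2^2/n$, and we apply Lemma \ref{lem:cones}(3) with $s=2$.
\end{proof}

\end{document}
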